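# Randomized Gaussian Process Upper Confidence Bound Avoids the Maximizer: Lower Bounds on Bayesian Simple Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improved randomized GP-UCB (IRGP-UCB) has a Bayesian simple regret (BSR) guarantee, obtained by bounding the regret of the best evaluated point by the average regret. This study shows that this step loses almost nothing, because IRGP-UCB stays away from the maximizer. First, we construct finite domains on which the bound $O(\sqrt{\gamma_T\log|\mathcal X|/T})$ is tight for every choice of confidence parameters, even when $|\mathcal X|$ is polylogarithmic in $T$. Second, we consider the squared exponential kernel on a $d$-dimensional cube. If the maximizer is interior, the best of $T$ queries has regret asymptotic to $d\sigma\sqrt{s_T/(8(d+2)T)}$ in probability, where $\sigma^2$ is the noise variance and $s_T\asymp\log T$ is the shift of the confidence parameter. Thus, IRGP-UCB is slower than grid search for $d\le4$. Finally, we show that Thompson sampling has BSR $\tilde O(T^{-\min\{1,\,1/2+2/d\}})$ under the same prior, which is polynomially smaller in every dimension.

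## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function $f$ through a small number of noisy evaluations. A standard performance measure is the *simple regret*, the gap between $\max f$ and the best function value among the evaluated points. Its expectation under a Gaussian process (GP) prior is the *Bayesian simple regret* (BSR).

Takeno et al. (2023) proposed IRGP-UCB, which draws the confidence parameter of GP-UCB (Srinivas et al., 2010) from a shifted exponential distribution. They bounded its Bayesian cumulative regret (BCR) and derived BSR guarantees for finite and continuous domains (their Corollaries 4.1 and 4.2). These guarantees were presented as improvements over those for GP-UCB and Thompson sampling (TS).

However, all of these BSR guarantees rest on the inequality $\mathrm{BSR}_T\le\mathrm{BCR}_T/T$. The best of $T$ points can be far better than their average, so a direct analysis might give a much faster rate. Lower bounds on BCR cannot rule this out.

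This study shows that there is no such improvement for IRGP-UCB, whereas there is a polynomial one for TS. The cause is geometric. A point surrounded by other candidates can have a smaller posterior standard deviation than they do. An upper confidence bound (UCB) then keeps selecting the surrounding points, even when the point in the middle is the best.

| Domain | IRGP-UCB, known upper bound | IRGP-UCB, lower bound | TS, upper bound |
|---|---|---|---|
| $n$ points | $O(\sqrt{\gamma_T\log n/T})$ | $\Omega(\sqrt{\gamma_T\log n/T})$ | $O(n\sqrt{\log T}/T)$ |
| $[0,r]^d$ | $O(\sqrt{\log T/T}\,\log\log T)$ | $\Omega(\sqrt{\log T/T})$ | $\tilde O(T^{-\min\{1,\,1/2+2/d\}})$ |

*Table 1: BSR for the squared exponential kernel. The lower bound in the first row is for a worst-case domain. The known bounds are due to Takeno et al. (2023) and Zheng (2026), respectively. The last two columns are proved here.*

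Our contributions are as follows:

- We show that the finite-domain BSR bound is tight up to a constant. No other distribution, schedule, or data-dependent choice of the confidence parameter improves it.
- We determine the simple regret of IRGP-UCB and GP-UCB on a cube, including the exact constant, when the maximizer is interior. As a consequence, IRGP-UCB tuned for accuracy $\eta$ needs $\Omega(\eta^{-2}\log(1/\eta))$ evaluations.
- We bound the BSR of TS without passing through BCR. This separates TS from IRGP-UCB polynomially in both settings.

### 1.1 Related Work

The BSR bounds known to us for noisy TS under a GP prior are averages of cumulative bounds (Russo and Van Roy, 2014; Kandasamy et al., 2018). For the squared exponential (SE) kernel, they give $\tilde O(T^{-1/2})$. Iwazaki (2025) and Takeno and Iwazaki (2026) sharpened the cumulative bounds by localizing the queries around the maximizer. Zheng (2026, Theorem 5.7) obtained $\mathrm{BCR}_T=O(\sqrt{T\log T}\log\log T)$ for IRGP-UCB. Zheng also bounded the supremum of the standardized posterior error, which we use as Lemma D.1.

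Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound on BCR by translating the sample path, and we borrow this device in Lemma D.3. Takeno et al. (2025) showed that a constant confidence parameter can cause linear BCR. Wang and Zhang (2023) studied the suboptimality of GP-UCB in the frequentist setting. None of these results bounds the BSR of IRGP-UCB from below. The differences between notions of simple regret under noise are discussed by Astete-Morales et al. (2016) and Kim et al. (2026).

The closest work to our continuous-domain analysis is Fan et al. (2025). They studied statistical inference for LinUCB on the unit ball and showed that the non-leading eigenvalues of its design matrix become equal and grow as $\sqrt T$, with an explicit constant. The limit in Appendix B.5 agrees with theirs after a change of variables. Our model is infinite-dimensional, so we must also prove that uncertainty about the curvature of $f$ becomes negligible. In addition, a lower bound on simple regret must control every single query.

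## 2 Background

### 2.1 Bayesian Optimization

Let $f\sim\mathcal{GP}(0,k)$ with the SE kernel $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$, where $|\cdot|$ is the Euclidean norm. The domain $\mathcal X$ is a finite set or the cube $[0,r]^d$. At iteration $t$, an algorithm selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

We write $\mathcal F_t$ for the history after $t$ iterations, including the randomness used by the algorithm. The posterior mean and standard deviation given $\mathcal F_t$ are $\mu_t$ and $\sigma_t$.

### 2.2 Preliminaries for Regret Analysis

Let $x^*$ be a maximizer of $f$ on $\mathcal X$, and let $\Delta(x)=f(x^*)-f(x)$. Following Takeno et al. (2023), we define
$$\mathrm{SR}_T=\min_{t\le T}\Delta(x_t),\qquad \mathrm{BSR}_T=\mathbb E[\mathrm{SR}_T].$$

The maximum information gain is $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ ranges over the kernel matrices of $T$ points of $\mathcal X$, with repetitions allowed. We use two facts from Srinivas et al. (2010). Every query sequence satisfies
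$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le \frac{2\gamma_T}{\log(1+\sigma^{-2})},\tag{1}$$
and $\gamma_T=O((\log T)^{d+1})$ on the cube. On the cube, $d,r,\ell,\sigma$ are fixed, and $\tilde O$ hides powers of $\log T$.

## 3 Algorithms

A *UCB rule* selects
$$x_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\ \mu_{t-1}(x)+\zeta_t^{1/2}\sigma_{t-1}(x).$$
The confidence parameter $\zeta_t\ge0$ and the tie-breaking may depend on $\mathcal X$, $T$, the history, and independent randomness. For the cube, we consider the following subclass.

**Assumption 3.1.** We have $\zeta_t=s_t+Z_t$. The $Z_t$ are i.i.d. $\mathrm{Exp}(\lambda)$ variables independent of $f$ and the noise, or they are all zero. The shifts $s_t\ge0$ are deterministic, and for some $c_0>0$ one of the following holds:

1. $s_t=(c_0+o(1))\log t$ as $t\to\infty$.
2. $s_1=\dots=s_T=(c_0+o(1))\log T$ along a sequence of horizons $T\to\infty$.

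Case 1 contains IRGP-UCB as in Theorem 4.3 of Takeno et al. (2023). It also contains GP-UCB with its theoretical schedule or with the heuristic $0.2d\log(2t)$. Case 2 will cover their Corollary 4.2.

TS draws $g_t$ from the posterior given $\mathcal F_{t-1}$ and selects its maximizer, breaking ties in the same way as for $x^*$. Thus, $x_t$ and $x^*$ have the same law given $\mathcal F_{t-1}$ (Russo and Van Roy, 2014).

## 4 Regret Analysis

We first give the lower bounds for finite and continuous domains, and then the upper bounds for TS.

### 4.1 Lower Bound for General UCB Rules

**Theorem 4.1 (BSR lower bound for finite domain).** *There exist $c,C,T_0>0$, depending only on $\sigma$, with the following property. Let $T\ge T_0$, and let $K,n$ be integers with $\log T\le K\le T$ and $n\ge K^5$. Then there is a set $\mathcal X\subset\mathbb R^n$ of $n$ points such that $\gamma_T\le CK$ and every UCB rule satisfies*
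$$\mathrm{BSR}_T\ \ge\ c\sqrt{\frac{K\log n}{T}}\ \ge\ \frac c{\sqrt C}\sqrt{\frac{\gamma_T\log|\mathcal X|}{T}}.$$

See Appendix A for the proof. The domain has $K$ outer points and $n-K$ inner points, and the maximizer is almost always an inner point. With constant probability, no inner point is evaluated after the first iteration.

Theorem 4.1 matches Corollary 4.1 of Takeno et al. (2023) up to a constant. It is most informative for $K=\lceil\log T\rceil$ and $n=K^5$, where exhaustive search has zero simple regret after $O(\log^5T)$ evaluations. The proof only uses that the acquisition function is convex in the posterior mean and standard deviation, strictly increasing in the former, and nondecreasing in the latter. Hence, it also applies to expected improvement.

### 4.2 Exact Simple Regret of IRGP-UCB

The domain in Theorem 4.1 depends on $T$. We next show that the same effect occurs on a fixed cube.

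Let $\mathcal I$ be the event that $f$ has a unique maximizer on $\mathcal X$, that it is an interior point, and that the Hessian there is negative definite. Set $p_0=\Pr(\mathcal I)$. The set $\mathcal I$ is open in $C^2(\mathcal X)$ and contains $k(\cdot,x)$ for every interior $x$. These functions belong to the support of the prior, so $p_0>0$.

**Theorem 4.2 (Simple regret for continuous domain).** *Let $\mathcal X=[0,r]^d$, let Assumption 3.1 hold, and set $\kappa_d=d/\sqrt{8(d+2)}$. Conditionally on $\mathcal I$,*
$$\frac{\mathrm{SR}_T}{\sigma\sqrt{s_T/T}}\ \to\ \kappa_d\quad\text{in probability.}$$
*Consequently, $\mathrm{BSR}_T\ge(p_0\kappa_d-o(1))\,\sigma\sqrt{s_T/T}$. Moreover, if $\hat x_T$ maximizes $\mu_T$ over $\mathcal X$, then $\Delta(\hat x_T)/\mathrm{SR}_T\to0$ in probability, conditionally on $\mathcal I$.*

See Appendix B for the proof. It shows that, after rescaling around $x^*$ and subtracting $f(x^*)$, the acquisition function approaches
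$$z\mapsto-|z|^2+\sqrt{\frac{\zeta_t}{s_t}\Bigl(1+\frac{|z|^2}{a}\Bigr)},\qquad a=\frac1{\sqrt{2(d+2)}}.$$
Since $a<1/2$ and $\zeta_t\ge s_t$, the true maximizer $z=0$ is a strict local *minimum* of this function. The queries lie on or outside the sphere $|z|^2=\kappa_d$, and the exponential randomization only pushes them farther out.

By Zheng's upper bound, the order $\sqrt{\log T/T}$ is sharp in expectation up to $\log\log T$ for the scheduled shift. A regular grid that includes the boundary has BSR $O(T^{-2/d})$ by Taylor's theorem. It is therefore polynomially better for $d\le3$, and better by $\sqrt{\log T}$ for $d=4$.

The last assertion concerns the two recommendation rules in Appendix A of Takeno et al. (2023), which share one guarantee there. On $\mathcal I$, maximizing the posterior mean over all of $\mathcal X$ is asymptotically better than any choice among the evaluated points.

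**Corollary 4.1 (Required number of evaluations).** *Run IRGP-UCB on $[0,r]^d$ with a constant shift $s_\eta=(2d+o(1))\log(1/\eta)$, as in Corollary 4.2 of Takeno et al. (2023). As $\eta\to0$, achieving $\mathrm{BSR}_T\le\eta$ requires*
$$T\ \ge\ (p_0^2\kappa_d^2-o(1))\,\frac{\sigma^2s_\eta}{\eta^2}.$$

*Proof.* Fix $0<c<p_0^2\kappa_d^2$ and set $T=\lfloor c\sigma^2s_\eta/\eta^2\rfloor$. Then $s_\eta=(d+o(1))\log T$, so Theorem 4.2 gives $\mathrm{BSR}_T>\eta$ for small $\eta$. For a fixed algorithm, BSR is nonincreasing in the number of evaluations. ∎

### 4.3 Regret Bounds for TS

TS cannot avoid the maximizer in this way. The following lemma converts a count of visited regions into the probability of missing $x^*$.

**Lemma 4.1.** *Fix a finite measurable partition of $\mathcal X$, and let $N_T$ be the number of cells that TS visits in $T$ iterations. Then the cell containing $x^*$ remains unvisited with probability at most $\mathbb E[N_T]/T$.*

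*Proof.* Let $U_t$ be the union of the cells not visited by $x_1,\dots,x_t$. These sets decrease, and $U_{t-1}$ is determined by $\mathcal F_{t-1}$. Hence,
$$T\Pr(x^*\in U_T)\le\sum_{t\le T}\Pr(x^*\in U_{t-1})=\sum_{t\le T}\Pr(x_t\in U_{t-1})=\mathbb E[N_T].\qquad∎$$

**Theorem 4.3 (BSR of TS).** *On a finite domain, TS satisfies $\mathrm{BSR}_T\le2|\mathcal X|(1+\sqrt{2\log T})/T$. On $[0,r]^d$, it satisfies*
$$\mathrm{BSR}_T=\tilde O\bigl(T^{-\min\{1,\,1/2+2/d\}}\bigr).$$

See Appendix C for the proof. Thus, TS is polynomially better than IRGP-UCB on the cube in every dimension. On the polylogarithmic-size domains of Theorem 4.1, it is polynomially better than every UCB rule.

## 5 Conclusion

This study showed that the BSR guarantees of IRGP-UCB are tight up to a constant on worst-case finite domains, and up to logarithmic factors for the SE kernel on a cube. TS, whose previous guarantees had the same polynomial order, is polynomially faster.

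The results have three limitations. First, the comparison concerns the best evaluated point. Theorem 4.3 does not say that TS can identify this point from noisy data. Second, Theorem 4.2 is asymptotic and does not predict performance at small budgets. Third, it does not cover a shift that stays bounded as $T$ grows, such as the value $d/2$ used in the experiments of Takeno et al. (2023). Determining the rate in that regime is left for future work.

## A Proof of Theorem 4.1

**Construction.** Set
$$h^2=\frac{K\sigma^2}{16(1+\sigma^2)T}\le\frac1{16},\qquad \alpha=\sqrt{1-h^2},\qquad\alpha'=\sqrt{1-h^2/2}.$$
Then $h^2/4\le\alpha'-\alpha\le h^2$. Place one point on each coordinate axis of $\mathbb R^n$. The first $K$ points are *outer* and satisfy $k(x,0)=\alpha$. The others are *inner* and satisfy $k(x,0)=\alpha'$.

By orthogonality, $k(x,x')=k(x,0)k(x',0)$ for distinct points. We can therefore write
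$$f_i=\alpha\xi+hg_i\quad(i\le K),\qquad f_j=\alpha'\xi+hg_j/\sqrt2\quad(j>K),$$
where $\xi,g_1,\dots,g_n$ are independent standard normal variables.

A kernel matrix of $T$ queries is the sum of a rank-one matrix with trace at most $T$ and a positive semidefinite matrix with trace at most $Th^2$. Hence,
$$2\gamma_T\le\log(1+T/\sigma^2)+Th^2/\sigma^2\le2CK.$$

**An event of constant probability.** Let $m_t$ and $V_t$ be the posterior mean and variance of $\xi$. We have $m_1=k(x_1,0)y_1/(1+\sigma^2)$ and
$$1-V_t\ge1-V_1=\frac{k(x_1,0)^2}{1+\sigma^2}\ge\frac1{2(1+\sigma^2)}\qquad(t\ge1).$$
Define
$$E=\Bigl\{m_1\le-2\max\{1,\sigma^{-2}\},\ \ \max_{1\le t\le T}|m_t-m_1|<2\Bigr\}.$$
Given $x_1$, the variable $m_1$ is $\mathcal N(0,1-V_1)$. By the martingale maximal inequality, the second condition has probability at least $3/4$ given $\mathcal F_1$. Thus, $\Pr(E)\ge c_1$ for some $c_1>0$ depending only on $\sigma$. On $E$,
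$$(1+\sigma^2)m_1\le m_t<0\qquad(1\le t\le T).\tag{2}$$

**Only outer points are selected.** We show by induction that $x_2,\dots,x_T$ are outer on $E$. Suppose that this holds up to time $t\ge1$.

An unevaluated inner point has posterior mean $\alpha'm_t$ and variance $V_t+h^2(1-V_t)/2$. If $x_1$ is inner, its mean and variance are
$$(1-\omega)\alpha'm_t+\omega y_1\quad\text{and}\quad(1-\omega)h^2/2+(1-\omega)^2\alpha'^2V_t,$$
where $\omega=h^2/(h^2+2\sigma^2)$. Neither is larger than for an unevaluated inner point, because (2) gives $y_1\le(1+\sigma^2)m_1\le m_t\le\alpha'm_t$.

Let outer point $i$ have $n_i$ observations with average $\bar y_i$. Set $\omega_i=n_ih^2/(n_ih^2+\sigma^2)$ and $\bar\omega=K^{-1}\sum_i\omega_i$. Conditioning first on $\xi$ gives
$$\mu_t(i)=\alpha m_t+\omega_i(\bar y_i-\alpha m_t),\qquad\sigma_t^2(i)=(1-\omega_i)h^2+(1-\omega_i)^2\alpha^2V_t.$$
Let $(m^\circ,V^\circ)$ be $(m_1,V_1)$ if $x_1$ is inner, and $(0,1)$ otherwise. Then $m^\circ\le0$ and $V^\circ\ge\sigma^2/(1+\sigma^2)$. The posterior of $\xi$ satisfies
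$$\frac1{V_t}=\frac1{V^\circ}+\frac{\alpha^2K\bar\omega}{h^2},\qquad\frac{m_t-m^\circ}{V^\circ}=\frac\alpha{h^2}\sum_i\omega_i(\bar y_i-\alpha m_t).\tag{3}$$

Choose $T_0$ so large that $K\alpha V^\circ>4$ and $K\ge16(1+\sigma^2)$. Since $m_t<0$, the second identity in (3) yields
$$\frac1K\sum_i\mu_t(i)\ge\Bigl(\alpha+\frac{h^2}{K\alpha V^\circ}\Bigr)m_t>\alpha'm_t.$$
The first identity gives $\alpha^2V_t\bar\omega\le h^2/K$. Also, $\bar\omega\le Th^2/(K\sigma^2)=1/(16(1+\sigma^2))$. Using $\sigma_t(i)\ge(1-\omega_i)\sqrt{h^2+\alpha^2V_t}$, we obtain
$$\begin{aligned}\Bigl(\frac1K\sum_i\sigma_t(i)\Bigr)^2&\ge(1-2\bar\omega)(h^2+\alpha^2V_t)\\&\ge V_t+h^2\bigl(1-V_t-2\bar\omega-2/K\bigr)\\&\ge V_t+h^2(1-V_t)/2.\end{aligned}$$
For every $\zeta_{t+1}\ge0$, the average UCB of the outer points therefore strictly exceeds the UCB of each inner point. Hence, $x_{t+1}$ is outer.

**Regret.** Let $j_1$ be the index of $x_1$, which is independent of $f$. On $E$,
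$$\mathrm{SR}_T\ge h\Bigl(\max_{j>K}g_j/\sqrt2-\max_{i\le K}|g_i|-|g_{j_1}|-|\xi|\Bigr).$$
With probability tending to one as $T\to\infty$, uniformly in the admissible $K$ and $n$, the bracket is at least
$$(1-o(1))\sqrt{\log n}-\sqrt{2\log K}\ \ge\ \tfrac14\sqrt{\log n}.$$
Therefore, $\mathrm{BSR}_T\ge c_1h\sqrt{\log n}/8$ for large $T$. ∎

## B Proof of Theorem 4.2

### B.1 Reduction to a Deterministic Statement

Set $b=\sqrt{\log T}$ and $\theta=b^{-1/2}$. For $j=0,1,2,3$, let $t_j=\lceil T^{4^{j-5}}\rceil$, so that $t_{j+1}\sim t_j^4$ and $t_3\sim T^{1/16}$. Let $G_T$ be the event that, for all $t\le T$,
$$|f-\mu_t|\le\theta b\,\sigma_t\ \text{ on }\mathcal X,\qquad Z_t\le\frac{2b^2}\lambda,\qquad\sum_{i\le t}Z_i\le t\log b.$$
Lemma D.2, a union bound, and the strong law of large numbers give $\Pr(G_T)\to1$.

**Lemma B.1.** *Fix $f\in\mathcal I$. Along every sequence of runs satisfying $G_T$,*
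$$\min_{t_3\le t\le T}\Delta(x_t)=(\kappa_d+o(1))\,\sigma\sqrt{s_T/T},\qquad\Delta(\hat x_T)=o\bigl(\sqrt{s_T/T}\bigr).$$

For $f\in\mathcal I$, we have $\Delta(x)\ge c_f|x-x^*|^2$ on $\mathcal X$ for some $c_f>0$. By Lemma D.3, with conditional probability tending to one, all of the first $t_3$ queries have regret at least $c_ft_3^{-6}$. This is of order $T^{-3/8}$, which is much larger than $\sqrt{s_T/T}$. Thus, Lemma B.1 and dominated convergence imply Theorem 4.2.

The rest of this appendix proves Lemma B.1. Constants $c,C$ may depend on $f$ and the fixed parameters, but not on $T$ or $t$. All statements are for large $T$.

**Normalization.** Dividing function values by $\sigma$, we may assume unit noise variance. After an affine change of coordinates,
$$x^*=0,\qquad\Delta(x)=|x|^2+O(|x|^3),\qquad\Delta(x)\asymp|x|^2\ \text{ on }\mathcal X.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of the transformed kernel, and let $e(x)=k(x,0)/k(0,0)$. Then $0<e\le1$ and $e(x)=1-O(|x|^2)$. The unit ball of $\mathcal H$ is bounded in $C^3(\mathcal X)$. For an affine function $p$, the product $pe$ is a combination of the kernel section at $0$ and its first derivatives. Hence, $\|pe\|_{\mathcal H}\le C(|p(0)|+|\nabla p|)$.

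Define $\|g\|_t^2=\|g\|_{\mathcal H}^2+\sum_{i\le t}g(x_i)^2$, with unit ball $B_t$. The posterior covariance is the reproducing kernel for this norm, so
$$\sigma_t(x)=\sup_{g\in B_t}g(x),\qquad\sigma_t^2(x)=\sup_{g\in\mathcal H}\bigl\{2g(x)-\|g\|_t^2\bigr\}.\tag{4}$$

Write $v_t=\sigma_{t-1}(x_t)$ and $b_t=\zeta_t^{1/2}$. For $t>t_0$, we have $b_t\asymp b$. The selection rule and $G_T$ give
$$\Delta(x_t)+(b_t-\theta b)\sigma_{t-1}(x)\le\Delta(x)+(b_t+\theta b)v_t\qquad(x\in\mathcal X).\tag{5}$$
In particular, for $t>t_0$,
$$|x_t|^2\le Cbv_t,\qquad\sigma_{t-1}(x)\le C(v_t+|x|^2/b).\tag{6}$$

### B.2 Scale of the Queries

Call $t\le T$ *local* if $t>t_0$ and $v_t\le b^{-4}$. By (1), at most $t_0+C\gamma_Tb^8\le2t_0$ iterations are not local. The next lemma applies the elliptical potential argument to quadratic Taylor polynomials. Below, $\beta$ denotes a multi-index.

**Lemma B.2.** *Suppose that $0<v\le b^{-4}$ and $\sigma_\tau(x)\le C(v+|x|^2/b)$ on $\mathcal X$.*

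1. *The Taylor coefficients at $0$ of every $g\in B_\tau$ satisfy $|g_\beta|\le Cv(bv)^{-|\beta|/2}$ for $|\beta|\le2$.*
2. *Let $A$ be a set of local iterations after $\tau$ with $\sum_{t\in A}|x_t|^6=o(1)$. Then*
$$\sum_{t\in A}v_t^2\le o(1)+(1+o(1))\sum_{|\beta|\le2}\log\Bigl(1+\frac{Cv^2}{(bv)^{|\beta|}}\sum_{t\in A}|x_t|^{2|\beta|}\Bigr).$$

*Proof.* The ball $|x|^2\le bv$ lies in $\mathcal X$. On this ball, $|g|\le Cv$ by (4), and the cubic Taylor remainder is at most $C(bv)^{3/2}\le Cv$. Equivalence of norms on quadratic polynomials gives part 1.

For part 2, let $\Phi(x)=(x^\beta)_{|\beta|\le2}$ and $\mathbf g=(g_\beta)_{|\beta|\le2}$. By part 1, the diagonal matrix $P$ with entries $c(bv)^{|\beta|}/v^2$ satisfies $\mathbf g^\top P\mathbf g\le\|g\|_\tau^2$. Set
$$P_t=P+\sum_{i\in A,\,i<t}\Phi(x_i)\Phi(x_i)^\top.$$
For $t\in A$ and $g\in B_{t-1}$, the squared Taylor remainders at the queries in $A$ sum to $o(1)$. The triangle inequality then gives $\mathbf g^\top P_t\mathbf g\le1+o(1)$. With $w_t^2=\Phi(x_t)^\top P_t^{-1}\Phi(x_t)$, it follows from (4) and $v_t\le b^{-4}$ that
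$$v_t\le(1+o(1))\min\{w_t,b^{-4}\}+C|x_t|^3.$$
Now $\min\{w_t,b^{-4}\}^2\le(1+o(1))\log(1+w_t^2)$, and
$$\sum_{t\in A}\log(1+w_t^2)=\log\det\Bigl(I+P^{-1/2}\sum_{t\in A}\Phi(x_t)\Phi(x_t)^\top P^{-1/2}\Bigr).$$
Minkowski's and Hadamard's inequalities finish the proof. ∎

We claim that, for $v\le b^{-4}$,
$$\#\{t\text{ local}:v/2<v_t\le v\}\le C/v^2.\tag{7}$$
Suppose that this set contains a subset $A$ of size $\lceil K/v^2\rceil$, where $K\ge1$ is a constant. By (6), Lemma B.2 applies with $\tau=\min A-1$, since $\sum_A|x_t|^6\le CKb^3v=o(1)$. It gives $K/4\le C\log(2+CK)$, which is false for large $K$. This proves (7).

Summing (7) over dyadic scales shows that the $j$-th largest local $v_t$ is at most $C/\sqrt j$. Together with (6), this yields
$$\sum_{t\text{ local}}|x_t|^6\le C/b,\qquad\sum_{t\text{ local}}|x_t|^4\le Cb^4.\tag{8}$$
For $t\ge t_1$ and $K>0$, it also yields
$$R_t:=\sum_{i\le t}|x_i|^2\le Cb\sqrt t,\qquad\sum_{i\le T:\,|x_i|^2>Kb/\sqrt t}|x_i|^2\le Ct_0+\frac{Cb\sqrt t}K.\tag{9}$$
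Furthermore, some local $i\le t$ has $v_i\le C/\sqrt t$. Posterior variances decrease, so (6) gives
$$\sigma_t(x)\le C(t^{-1/2}+|x|^2/b)\qquad(t\ge t_1).\tag{10}$$

Finally, let $p$ be affine. Applying $|p(x)e(x)|\le\sigma_t(x)\|pe\|_t$ on the ball $|x|^2\le b/\sqrt t$ gives
$$tp(0)^2+b\sqrt t\,|\nabla p|^2\le C\Bigl(p(0)^2+|\nabla p|^2+\sum_{i\le t}p(x_i)^2\Bigr).$$
The first two terms on the right can be absorbed into the left side. Combining this with (9), we obtain
$$\sum_{i\le t}p(x_i)^2\asymp tp(0)^2+b\sqrt t\,|\nabla p|^2,\qquad R_t\asymp b\sqrt t\qquad(t\ge t_1).\tag{11}$$

### B.3 Uncertainty about the Curvature

The bounds above allow uncertainty about the Hessian to be as important as uncertainty about the value and the gradient. The following key lemma excludes this. Its proof shows that learning the value and the gradient already accounts for almost all of the information gain.

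**Lemma B.3.** *We have $\sup_{g\in B_{t_2}}\|\nabla^2g(0)\|=o(1/b)$.*

*Proof.* Suppose that, along a subsequence, some $g\in B_{t_2}$ has $\|\nabla^2g(0)\|\ge\delta/b$ for a fixed $\delta>0$. Let $q(x)=\frac12x^\top\nabla^2g(0)x$. Let $A$ be the set of local iterations in $(t_1,t_2]$, and set $L=\log(t_2/t_1)\asymp\log T$.

Apply Lemma B.2 with $\tau=t_1$ and $v=t_1^{-1/2}$. By (8) and (9), the constant monomial contributes at most $L+O(1)$, each linear monomial at most $L/2+O(1)$, and each quadratic monomial $O(\log b)$. Therefore,
$$\sum_{t\in A}v_t^2\le(1+d/2+o(1))L.\tag{12}$$

For a lower bound, fix $t\in A$. Let $\operatorname{avg}$ denote the uniform average over the sphere $|x|=|x_t|$, which lies in $\mathcal X$. On this sphere, $|\Delta(x)-\Delta(x_t)|\le C|x_t|^3=o(bv_t)$. Thus, (5) gives $\sigma_t(x)\le(1+o(1))v_t$.

In (4), use the test function
$$\phi_x(\cdot)=\frac1te(\cdot)+\frac d{R_t}\langle x,\cdot\rangle e(\cdot)+q(x)g(\cdot).$$
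Write
$$D_t=\frac1t+\frac{d|x_t|^2}{R_t},\qquad Q_t=\bigl(\operatorname{avg}q(x)^2\bigr)^{1/2},\qquad H_t=\frac1t\Bigl(1+\sum_{i\le t}|g(x_i)|\Bigr).$$
Terms that are odd in $x$ average to zero, and $\operatorname{avg}xx^\top=|x_t|^2I/d$. Also, $|g(0)|\le Ct_2^{-1/2}$ by (10), $\|g\|_t\le1$, and $|\langle e,g\rangle_t|\le CtH_t$. Hence,
$$\begin{aligned}\operatorname{avg}\phi_x(x)&\ge(1-o(1))D_t+Q_t^2-CQ_t\bigl(t_2^{-1/2}+|x_t|^3\bigr),\\\operatorname{avg}\|\phi_x\|_t^2&\le(1+o(1))D_t+Q_t^2+CQ_tH_t.\end{aligned}$$
By (4) and Young's inequality, uniformly in $t\in A$,
$$(1+o(1))v_t^2\ge(1-o(1))D_t+\tfrac12Q_t^2-C\bigl(t_2^{-1}+|x_t|^6+H_t^2\bigr).\tag{13}$$

We sum (13) over $A$. Since $\sum_{i\le t_2}g(x_i)^2\le1$, Hardy's inequality gives $\sum_{t\le t_2}H_t^2\le C$. With (8), the last term therefore sums to $O(1)$.

The nonlocal iterations in $(t_1,t_2]$ contribute $O(t_0/\sqrt{t_1})=o(1)$ to the sum of $D_t$. Since $|x_t|^2/R_t=o(1)$ and $R_t\asymp b\sqrt t$,
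$$\sum_{t\in A}\frac1t=L+o(1),\qquad\sum_{t\in A}\frac{|x_t|^2}{R_t}=(1+o(1))\log\frac{R_{t_2}}{R_{t_1}}=\frac L2+o(L).$$
Moreover, $\sum_AR_t^{-2}\le CL/b^2$. The Cauchy–Schwarz inequality applied to the second sum gives $\sum_A|x_t|^4\ge cb^2L$.

Equivalence of norms on quadratic forms gives $Q_t^2\ge c\delta^2|x_t|^4/b^2$. We conclude that
$$\sum_{t\in A}v_t^2\ge(1+d/2+c\delta^2-o(1))L,$$
which contradicts (12). ∎

### B.4 Reduction to Linear Regression

Fix any sequence $n=n(T)\in[t_3,T]$. Set $\rho^2=\sqrt{s_n/n}\asymp b/\sqrt n$ and $z_i=x_i/\rho$. Write $\bar z=(1,z^\top)^\top$, and define
$$V_t=\frac1n\sum_{i\le t}\bar z_i\bar z_i^\top.$$
For fixed $\varepsilon>0$ and $\varepsilon n\le t\le n$, (11) shows that the eigenvalues of $V_t$ are bounded above and away from zero.

**Lemma B.4.** *Uniformly over $\varepsilon n\le t\le n$ and bounded $z$,*
$$\sqrt n\,\sigma_t(\rho z)=(\bar z^\top V_t^{-1}\bar z)^{1/2}+o(1).$$

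*Proof.* The main term is the supremum of $\sqrt n\,p(\rho z)$ over affine $p$ with $\sum_{i\le t}p(x_i)^2\le1$. By (11), the coefficients of such a $p$ are $o(1)$. Hence, $\|pe\|_t\le1+o(1)$, and (4) gives the lower bound.

Conversely, let $g\in B_t\subset B_{t_2}$, and let $p$ be its affine Taylor polynomial at $0$. Fix $K\ge1$. On $|x|\le K\rho$, Lemma B.3 gives
$$|g(x)-p(x)|\le o(\rho^2/b)+O(\rho^3)=o(n^{-1/2}).$$
On $|x|>K\rho$, Lemma B.2(1) and (10) give $p(x)^2\le C_\varepsilon|x|^2/(n\rho^2)$. Splitting the queries at radius $K\rho$ and using (9), we obtain
$$\sum_{i\le t}p(x_i)^2\le1+C_\varepsilon K^{-2}+o(1).$$
Since $K$ is arbitrary and $g(\rho z)=p(\rho z)+o(n^{-1/2})$, the upper bound follows. ∎

### B.5 The Limiting Design

Consider the probability measures $\pi_T=n^{-1}\sum_{i\le n}\delta_{(i/n,z_i)}$ on $[0,1]\times\mathbb R^d$. By (9),
$$\limsup_T\int_{|z|>K}|z|^2\,d\pi_T\le C/K^2.$$
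Every subsequence therefore has a further subsequence that converges weakly, with second moments, to some $\pi$. The first marginal of $\pi$ is Lebesgue measure. Define the absolutely continuous function
$$V(u)=\int_{[0,u]\times\mathbb R^d}\bar z\bar z^\top d\pi=\begin{pmatrix}u&m(u)^\top\\m(u)&M(u)\end{pmatrix}.$$
Then $V_{\lfloor un\rfloor}\to V(u)$. The convergence is uniform because these matrix functions are nondecreasing and the limit is continuous. By (11), $V(u)$ is positive definite for $u>0$.

Divide (5) by $\rho^2$ and apply Lemma B.4. If $t/n\to u>0$, $z_t\to z$, and $\zeta_t/s_n\to w$, then
$$z\ \text{ maximizes }\ -|z|^2+\bigl(w\,\bar z^\top V(u)^{-1}\bar z\bigr)^{1/2}\ \text{ over }\mathbb R^d.\tag{14}$$

On $G_T$, only $o(n)$ indices $t\le n$ have $Z_t>b$, and deleting them does not change the limit $\pi$. Also, $s_t/s_n\to1$ uniformly on $[\varepsilon n,n]$. Hence, every point $(u,z)$ in the support of $\pi$ with $u>0$ satisfies (14) with $w=1$. We now show that this property determines $V$.

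**The design is centered.** With $S=M-mm^\top/u$,
$$\bar z^\top V(u)^{-1}\bar z=\frac1u+\Bigl(z-\frac mu\Bigr)^\top S^{-1}\Bigl(z-\frac mu\Bigr).$$
Work in an orthonormal eigenbasis of $S$. If $z_jm_j>0$, changing the sign of $z_j$ increases this expression and preserves $|z|$. Every maximizer therefore satisfies $\langle z,m\rangle\le0$. Thus, $(|m|^2)'\le0$ almost everywhere. Since $m(0)=0$, we obtain $m\equiv0$.

**The design is isotropic.** Let $\nu(u)$ be the smallest eigenvalue of $M(u)$. Each maximizer lies in the corresponding eigenspace, and $y=|z|^2$ maximizes $-y+\sqrt{1/u+y/\nu}$ over $y\ge0$. Hence,
$$|z|^2=y(u):=\Bigl(\frac1{4\nu(u)}-\frac{\nu(u)}u\Bigr)_+.\tag{15}$$
Almost everywhere,
$$\Bigl(\operatorname{tr}(M^2)-\frac{(\operatorname{tr}M)^2}d\Bigr)'=2\Bigl(\nu-\frac{\operatorname{tr}M}d\Bigr)y\le0.$$
The differentiated quantity is nonnegative and starts at zero, so it vanishes. Therefore, $M=\nu I$.

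**The scale is unique.** Taking the trace of $M'$ gives $d\cdot\nu'(u)=y(u)$, with $\nu(0)=0$. For $a=(2(d+2))^{-1/2}$, the function $a\sqrt u$ solves this equation, because
$$\frac1{4a}-a=\frac{da}2=\kappa_d.$$
The right side of (15) is nonincreasing in $\nu$. Hence, $(\nu(u)-a\sqrt u)^2$ is nonincreasing, and it is identically zero. We have shown that
$$V(u)=\operatorname{diag}(u,\,a\sqrt u\,I),\qquad|z|^2=\kappa_d/\sqrt u\ \text{ on the support of }\pi\quad(u>0).\tag{16}$$

### B.6 Proof of Lemma B.1

Consider the query at iteration $n$ itself, and pass to subsequences as above. If $|z_n|\to\infty$, then $\Delta(x_n)/\rho^2\to\infty$. Otherwise, we may assume that $z_n\to z$ and $\zeta_n/s_n\to w\in[1,C]$. By (14) and (16),
$$\frac{\Delta(x_n)}{\rho^2}\to|z|^2=\frac w{4a}-a\ge\kappa_d.$$
The sequence $n(T)$ was arbitrary. Therefore, uniformly over $t_3\le t\le T$,
$$\Delta(x_t)\ge(\kappa_d-o(1))\sqrt{s_t/t}\ge(\kappa_d-o(1))\sqrt{s_T/T}.$$

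For the matching upper bound, take $n=T$. The support of $\pi$ contains points with $u$ arbitrarily close to $1$, and each of them is a limit of points $(t/T,z_t)$. Thus, (16) gives $\min_{t_3\le t\le T}\Delta(x_t)\le(\kappa_d+o(1))\sqrt{s_T/T}$.

Finally, $\mu_T(\hat x_T)\ge\mu_T(0)$, $G_T$, and (10) imply
$$\Delta(\hat x_T)\le\theta b\bigl(\sigma_T(0)+\sigma_T(\hat x_T)\bigr)\le C\theta\bigl(b/\sqrt T+\Delta(\hat x_T)\bigr).$$
Since $\theta\to0$, we have $\Delta(\hat x_T)=o(b/\sqrt T)$. Restoring the factor $\sigma$ completes the proof. ∎

## C Proof of Theorem 4.3

**Finite domain.** Lemma 4.1 with singleton cells shows that $x^*$ is unevaluated with probability at most $|\mathcal X|/T$. Set $u=\sqrt{2\log T}$. Since $\mathrm{SR}_T\le2\max|f|$,
$$\mathrm{BSR}_T\le\frac{2u|\mathcal X|}T+2\sum_{x\in\mathcal X}\mathbb E(|f(x)|-u)_+\le\frac{2|\mathcal X|(u+1)}T.$$

**Continuous domain.** We first bound the squared regrets, as in the lenient regret analysis of Takeno and Iwazaki (2026). Let $W=\sup|f-\mu_{t-1}|/\sigma_{t-1}$, and define $W'$ in the same way for $g_t$. Since $g_t(x_t)\ge g_t(x^*)$,
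$$\Delta(x_t)\le(W+W')\bigl(\sigma_{t-1}(x^*)+\sigma_{t-1}(x_t)\bigr).$$
By Lemma D.1, the event $W+W'>\log T$ contributes $O(1/T)$ to the second moment. The two standard deviations have the same law. Therefore, (1) gives
$$\sum_{t\le T}\mathbb E[\Delta(x_t)^2]=O(\gamma_T\log^2T)=\tilde O(1).\tag{17}$$

Let $B=\log T$, and let $G$ be the event that $|f|\le B$ and $\|\nabla^2f\|\le B$ on $\mathcal X$. Gaussian concentration gives $\Pr(G^c)\le e^{-c\log^2T}$ for large $T$. Thus, $G^c$ contributes $O(1/T)$ to both $\mathrm{BSR}_T$ and $\mathbb E[N_T]$.

For $h=r2^{-j}\le1$, partition $[0,r]$ into $\{0\}$, $\{r\}$, and $2^j$ intervals of length $h$. Take products to partition $\mathcal X$. If $x$ lies in the cell of $x^*$, it differs from $x^*$ only in coordinates $i$ for which $\partial_if(x^*)=0$. On $G$, it then satisfies $\Delta(x)\le dBh^2$.

Next, we count near-optimal cells; Zheng (2026) uses a related occupancy bound. Let $h\le\delta\le1$, and suppose that $\Delta(x)\le\delta^2$ on $G$. For each coordinate $i$, either $x_i$ is within $\delta$ of an endpoint, or moving by $\pm\delta$ shows that $|\partial_if(x)|\le\delta+B\delta/2$.

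At the center of the cell containing $x$, each coordinate is therefore within $2\delta$ of an endpoint or has $|\partial_if|\le CB\delta$. At a fixed point, the partial derivatives are independent $\mathcal N(0,\ell^{-2})$ variables. The expected number of such cells is thus at most $(CB\delta/h)^d$.

By (17), the expected number of queries with $\Delta(x_t)>\delta^2$ is $\tilde O(\delta^{-4})$. Choosing $\delta=h^{d/(d+4)}$ gives
$$\mathbb E[N_T]=\tilde O\bigl((\delta/h)^d+\delta^{-4}\bigr)=\tilde O\bigl(h^{-4d/(d+4)}\bigr).$$
Apply Lemma 4.1 at all dyadic scales $h\in[1/T,1]$. Since $\mathrm{SR}_T\le2B$ on $G$,
$$\mathrm{BSR}_T=\tilde O\Bigl(\frac1T+\sum_hh^2\min\Bigl\{1,\frac{h^{-4d/(d+4)}}T\Bigr\}\Bigr).$$
If $d\le4$, each summand is at most $1/T$. If $d>4$, each summand is at most its value at $h=T^{-(d+4)/(4d)}$, which is $T^{-1/2-2/d}$. There are $O(\log T)$ summands. ∎

## D Auxiliary Lemmas

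Throughout this appendix, $\mathcal X=[0,r]^d$ and the algorithm is arbitrary. The first lemma follows from Theorem 3.2 of Zheng (2026). We include a short proof along the same lines.

**Lemma D.1.** *For large $T$, all $t\le T$, and all $u\ge0$,*
$$\Pr\Bigl(\sup_{x\in\mathcal X}\frac{|f(x)-\mu_t(x)|}{\sigma_t(x)}>C\sqrt{\log\log T}+u\ \Big|\ \mathcal F_t\Bigr)\le2e^{-u^2/2}.$$

*Proof.* By the Borell–TIS inequality, it suffices to bound the conditional expectation of the supremum. Rescale so that $\ell=1$, and write
$$f(x)=e^{-|x|^2/2}\sum_\beta\xi_\beta\,x^\beta/\sqrt{\beta!}$$
with independent standard normal $\xi_\beta$. Their posterior variances are at most one.

In $f-\mu_t$, the terms of degree above $m=\lceil\log T\rceil$ have expected supremum and pointwise standard deviation at most $\sum_{|\beta|>m}r^{|\beta|}/\sqrt{\beta!}\le1/T$. Also, $\sigma_t^2\ge\sigma^2/(\sigma^2+T)$. It therefore suffices to bound $\mathbb E\sup_x|\langle\Xi,\psi(x)/|\psi(x)|\rangle|$, where $\Xi$ is a standard normal vector and $\psi$ is a nonvanishing polynomial map of degree at most $m$.

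Suppose that $N\ge2$ of the unit vectors $\psi(x)/|\psi(x)|$ are $\varepsilon$-separated. A random hyperplane separates a given pair with probability at least $\varepsilon/\pi$. Thus, some $M=\lceil2\pi\log N/\varepsilon\rceil$ hyperplanes separate all pairs.

By Warren (1968), $M$ polynomials of degree at most $m$ in $d$ variables have at most $(CmM)^d$ strict sign patterns. Hence, $N\le(CmM)^d$, which implies $N\le(Cm/\varepsilon)^{2d}$. Dudley's entropy integral gives $O(\sqrt{\log m})$. ∎

The next lemma makes the bound uniform in time. It uses the phase decomposition of Abbasi-Yadkori et al. (2011).

**Lemma D.2.** *For large $T$ and all $u>0$,*
$$\Pr\Bigl(\max_{t\le T}\sup_{x\in\mathcal X}\frac{|f(x)-\mu_t(x)|}{\sigma_t(x)}>u\Bigr)\le\frac{C\sqrt{\log\log T}}u.$$

*Proof.* Set $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ such that $\sigma_t(x)<\sigma_{\tau_j}(x)/2$ for some $x$. For a fixed design, the information gained about $f$ is at least that gained about $f(x)$. Each completed phase therefore adds at least $\log2$ to the information gain, and at most $1+\gamma_T/\log2$ phases start by time $T$.

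Let $W=\max_{j:\tau_j\le T}\sup|f-\mu_{\tau_j}|/\sigma_{\tau_j}$. Lemma D.1 at the stopping times $\tau_j$ and a union bound give $\mathbb E[W]\le C\sqrt{\log\log T}$.

For $\tau_j\le t<\tau_{j+1}$, we have $\mu_t-\mu_{\tau_j}=\mathbb E[f-\mu_{\tau_j}\mid\mathcal F_t]$ and $\sigma_{\tau_j}\le2\sigma_t$. Therefore,
$$|f-\mu_t|\le2\bigl(W+\mathbb E[W\mid\mathcal F_t]\bigr)\sigma_t.$$
Markov's inequality and Doob's maximal inequality finish the proof. ∎

The last lemma excludes a lucky early query, using translations as in Scarlett (2018).

**Lemma D.3.** *Uniformly over algorithms, $\Pr\bigl(\mathcal I,\ \min_{t\le n}|x_t-x^*|\le n^{-3}\bigr)\to0$ as $n\to\infty$.*

*Proof.* Regard $f$ as a process on $\mathbb R^d$. Let $u$ be independent and uniform on the ball of radius $1/n$. By stationarity, $f_u=f(\cdot-u)$ has the same law as $f$, so we may evaluate the probability with $f_u$ as the objective.

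Let $\mathcal I_n$ be the event that, for every $|u|\le1/n$, we have $f_u\in\mathcal I$ with maximizer $x^*(f)+u$. By continuity, $\mathcal I_n\uparrow\mathcal I$. Hence,
$$\Pr(f_u\in\mathcal I,\ f\notin\mathcal I_n)=p_0-\Pr(\mathcal I_n)\to0.$$

Fix $f\in\mathcal I_n$, and let $L_f$ be its Lipschitz constant on the unit neighborhood of $\mathcal X$. By the chain rule for relative entropy and Pinsker's inequality, the laws of the first $n$ iterations under $f$ and $f_u$ are within total variation distance $L_f/(2\sigma\sqrt n)$.

Under $f$, the queries are independent of $u$. The probability that one of them is within $n^{-3}$ of $x^*(f)+u$ is therefore at most $n\cdot n^{-2d}\le1/n$. Under $f_u$, this probability is at most $\min\{1,\,1/n+L_f/(2\sigma\sqrt n)\}$. Dominated convergence over $f$ completes the proof. ∎
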